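# Learning Read-Once Formulas with Maximum-Entropy Distributions: Polynomial Time up to the Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansour and Schain showed that read-once DNF is efficiently learnable over α-bounded maximum-entropy distributions, for every constant α. We determine what happens for read-once formulas of arbitrary depth. For every α < 1 they can be learned from random examples in polynomial time. For every α ≥ 1, learning them is as hard as learning general Boolean formulas over the uniform distribution, and so is cryptographically hard. The algorithm works for every bounded maximum-entropy distribution of bounded susceptibility. This includes ferromagnetic Ising models on lattices and on bounded-degree graphs throughout their high-temperature phase.

**Keywords:** PAC-learning, maximum entropy, Ising model, read-once formulas, phase transition

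## 1. Introduction

Read-once formulas show how much the difficulty of PAC learning can depend on the distribution. An arbitrary distribution may supply many copies of each attribute. Read-once formulas are then as hard to learn as general formulas, which are cryptographically hard (Kearns & Valiant, 1994). Over a product distribution they can be learned in polynomial time at any depth, even with noisy gates (Schapire, 1994). It is therefore natural to ask how much dependence among the attributes a learner can tolerate.

Mansour and Schain (2001) proposed to study this question for the distributions that maximize entropy subject to pairwise constraints, that is, for Ising models. They introduced a parameter α that bounds the total interaction of one variable with the others, and they learned read-once DNF for every constant α. They left open how the value of α is related to the properties of the distribution.

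We show that α = 1 is a computational threshold.

* For every α < 1, read-once formulas of any depth can be learned from random examples in polynomial time over α-bounded distributions.
* For every α ≥ 1 they cannot, unless Blum integers can be factored efficiently.
* For α > 1, depth three is already as hard as general DNF over the uniform distribution.

The algorithm needs only that α and the *susceptibility*, a bound on the covariance matrix, are constants. For ferromagnets of bounded degree we obtain a second threshold, at the uniqueness point of the regular tree.

There has been much recent work on learning over Ising models. Following Kanade and Mossel (2015), Chandrasekaran et al. (2026) and Feng et al. (2026) extended the low-degree algorithm to high-temperature models. This gives quasi-polynomial time for constant depth. For unbounded depth it gives only time $\exp(n^{\Omega(1)})$, since read-once formulas can require degree $n^{\Omega(1)}$ even over product distributions. We know of no earlier polynomial-time algorithm over α-bounded distributions even at depth three. The lifting theorems of Blanc et al. (2023, 2025) need a shallow decision tree that splits the distribution into simple pieces, and Ising models need not have one. Risteski and Vuong (2026) found a computational phase transition for an unsupervised task, learning to sample.

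Our algorithm starts from the known fact that an Ising model is a mixture of product distributions. To label a point, we draw a product component that could have generated it and learn the target over that component. As in Schapire's work, the Fourier coefficients of order at most two suffice for this. The difficulty is that we have no examples from the component. Each example comes from a different component, and two components are typically almost mutually singular.

Two ideas overcome this. The first is that the damped Fourier spectrum of a read-once formula is summable with an exponent smaller than 2. Thus polynomially many coefficients carry almost all of it, and we can find them. The second is a formula that expresses a coefficient at one component as an average of coefficients at an independent component. An ordinary Taylor expansion is useless here, because its many small terms need not cancel. We expand instead along a random *complex* displacement, built from cube roots of unity, for which the small terms add in squares and can be dropped.

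The hardness result uses the opposite phenomenon. From the critical point on, a block of variables has a collective orientation. Many disjoint read-once formulas can read this orientation, so copies of an attribute become available again.

Our hypothesis is an efficient procedure and is not itself a formula. The degree of the polynomial is large, and it grows rapidly as α approaches 1.

Section 2 contains the definitions and two lemmas on read-once formulas. Section 3 describes the distributions and their decomposition. Section 4 gives the algorithm, and Section 5 gives the hardness results.

## 2. Model and notation

### 2.1. Learning model

A target is a function $f:\{0,1\}^n\to[0,1]$. An example is a pair $(x,y)$, where $x$ is drawn from $D$ and $y\in\{0,1\}$ has conditional mean $f(x)$. The learner receives $\epsilon$, $\delta$ and the parameters of $D$. It *efficiently learns* $f$ if, with probability $1-\delta$, it outputs a hypothesis $g$ with
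$$E_D[(g-f)^2]\le\epsilon,$$
and if both learning and evaluating $g$ take time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$. When $f$ is Boolean, rounding $g$ gives classification error at most $4\epsilon$.

It suffices to produce a randomized hypothesis whose error is small in expectation over the sample and all coins. One then fixes the coins, applies Markov's inequality, repeats, and selects by squared loss on fresh examples.

### 2.2. Derivatives

We identify $f$ with its multilinear extension to $\mathbb C^n$. For $S\subseteq[n]$ let $\partial_Sf$ be the mixed partial derivative in the variables of $S$, and let $z^S=\prod_{i\in S}z_i$. We write $|z|$ for the Euclidean norm.

For $p\in(0,1)^n$ let $P_p$ be the product distribution with mean $p$. Then $\partial_Sf(p)=E_{P_p}[\partial_Sf(x)]$, and
$$f(x)=\sum_S\partial_Sf(p)\,(x-p)^S$$
is an orthogonal expansion over $P_p$. The *influence* of a set is
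$$\mathrm{Infl}_D(S,f)=E_D|\partial_Sf(x)|.$$

### 2.3. Read-once formulas

A *real read-once formula* is built from variables, each used at most once, and constants in $[0,1]$, by the operations $g\cdot g'$ and $1-g$. Every Boolean read-once formula over AND, OR and NOT has this form. A constant acts as an independent coin, so the definition also covers noisy gates and random classification noise. Throughout Sections 2–4, $f$ is a real read-once formula.

**Lemma 1.** *For every $S$, the function $\partial_Sf$ does not change sign on $[0,1]^n$, and $|\partial_Sf|\le1$ there.*

**Proof:** Use induction on the formula. A derivative of $gg'$ is a derivative of $g$ times a derivative of $g'$, since their variables are disjoint. For $S\neq\emptyset$ we have $\partial_S(1-g)=-\partial_Sg$. □

The next lemma is the source of sparsity. With the exponent 2 it would follow from Parseval's identity. Its proof follows the style of Boppana's (1989) bounds on the first derivative.

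**Lemma 2.** *For every $p\in(0,1)^n$,*
$$\sum_{S\ne\emptyset}|\partial_Sf(p)|^{7/4}\prod_{i\in S}\frac{p_i(1-p_i)}2\;\le\;\frac{f(p)(1-f(p))}2 .$$

**Proof:** Call the left side $Z(f)$. The claim holds for variables and constants, and both sides are unchanged by $f\mapsto1-f$. Let $f=gg'$, $u=g(p)$ and $v=g'(p)$. By induction,
$$\begin{aligned}Z(f)&=v^{7/4}Z(g)+u^{7/4}Z(g')+Z(g)Z(g')\\&\le\frac{uv}2\Big(v^{3/4}(1-u)+u^{3/4}(1-v)+\tfrac12(1-u)(1-v)\Big).\end{aligned}$$
Since $v^{3/4}\le1-\frac34(1-v)$, and likewise for $u$, the bracket is at most $(1-u)+(1-v)-(1-u)(1-v)=1-uv$. □

## 3. Maximum-entropy distributions

### 3.1. Bounded MEM distributions

A positive distribution of maximum entropy under pairwise constraints (an *MEM distribution*) has the form $D(x)\propto\exp(-x^t\mathbf Mx-\mathbf w^tx)$ with $\mathbf M$ symmetric. Following Mansour and Schain, it is *α-bounded* if $|\mathbf M_ix|\le\alpha$ and $|w_i|\le\alpha$ for all $i$ and all $x\in\{0,1\}^n$.

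In terms of the spins $s_i=2x_i-1$ we have $D=D_{J,b}$, where
$$D_{J,b}(s)\propto\exp\big(\tfrac12s^tJs+b^ts\big).$$
Here $J_{ii}=0$, $J_{ij}=-\mathbf M_{ij}/2$ for $i\neq j$, and $b_i=-(\mathbf M_i\mathbf 1+w_i)/2$. The positive entries of a row of $\mathbf M$ sum to at most α, and so do the absolute values of its negative entries. Hence
$$\sum_j|J_{ij}|\le\alpha\qquad\text{and}\qquad|b_i|\le\alpha. \tag{1}$$

We say that $D$ has *susceptibility at most* χ if, for every $t\in[0,1]$ and every $b'\in\mathbb R^n$, the covariance matrix of $s$ under $D_{tJ,b'}$ has operator norm at most χ. The following bounds are known.

**Claim 3.**

1. *If $\alpha<1$, the susceptibility is at most $1/(1-\alpha)$.*
2. *Let $J$ be $\beta\ge0$ times the adjacency matrix of a graph. The susceptibility is bounded independently of $n$ if the degrees are at most Δ and $(\Delta-1)\tanh\beta<1$. The same holds if the graph is a subgraph of $\mathbb Z^d$ and β is below the critical value of $\mathbb Z^d$.*

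**Proof:** In the first case, the covariance estimate of Föllmer (1982) bounds $|\mathrm{Cov}(s_i,s_j)|$ by $\sum_{k\ge0}(|J|^k)_{ij}$, where $|J|$ is taken entrywise. These bounds have row sums at most $1/(1-\alpha)$.

In the second case, $0\le\mathrm{Cov}(s_i,s_j)\le E_{D_{J,0}}[s_is_j]$ by the FKG and Griffiths inequalities and the inequality of Ding, Song, and Sun (2023). The row sums of the right side are bounded by Fisher (1967) and by Aizenman, Barsky, and Fernández (1987), respectively. □

Until the end of Section 4, $D$ satisfies (1) and has susceptibility at most χ. Both α and χ are arbitrary constants. The $O(\cdot)$ notation and the degrees of polynomials may depend on them. We set
$$B=2\alpha+1,\qquad\Lambda=Be^{2B\chi},\qquad\rho=e^{-14B}/8,\qquad r=\rho/4 .$$

### 3.2. Decomposition into product distributions

We use the Hubbard–Stratonovich decomposition, reached by stochastic localization. The material of this subsection is essentially known; see Chen and Eldan (2022), Bauerschmidt and Dagallier (2024), and Mikulincer and Shenfeld (2024). We prove the discrete version that we need.

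Let $K=J+(\alpha+1)I$. Its eigenvalues lie in $[1,B]$, and its rows have $\ell_1$ norm at most $B$. Fix an integer $N\ge4Bn$, and let $m_\ell(h)$ be the mean of $s$ under $D_{(1-\ell/N)J,\,b+h}$. The Jacobian of $m_\ell$ is a covariance matrix, so $m_\ell$ is χ-Lipschitz.

A sequence of *seeds* $W=(W_1,\dots,W_N)$, with $W_\ell\in\mathbb R^n$, defines a path by $h^0=0$ and
$$h^\ell=h^{\ell-1}+\tfrac1NKm_{\ell-1}(h^{\ell-1})+\tfrac1{\sqrt N}K^{1/2}W_\ell. \tag{2}$$
Its endpoint $h=h^N$ defines a point $p\in(0,1)^n$ by $p_i=\frac12(1+\tanh(h_i+b_i))$. We write $p(W)$ or $p(h)$ for this point.

The procedure **Seeds**$(x)$ goes in the other direction. It draws independent standard Gaussian vectors $g_\ell$ and forms the path
$$h^\ell=h^{\ell-1}+\tfrac1NKs+\tfrac1{\sqrt N}K^{1/2}g_\ell .$$
It returns the unique $W$ that produces this path in (2).

Let π be the law of $W$ when $x\sim D$, and let γ be the standard Gaussian law on seeds. Under π the endpoint has the law ν of $Ks+K^{1/2}g$, which does not depend on $N$. Summing over $s$ gives its density,
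$$\nu(h)\propto e^{-h^tK^{-1}h/2}\prod_i\cosh(h_i+b_i). \tag{3}$$

**Lemma 4.**

1. *If $x\sim D$ and $W=\mathbf{Seeds}(x)$, then given $W$ the law of $x$ is $P_{p(W)}$.*
2. *The total variation distance between π and γ is at most $3Bn/\sqrt N$.*
3. *Both $h^N$ and $p(W)$ are $\sqrt{\Lambda/N}$-Lipschitz in each $W_\ell$.*

**Proof:** As a function of $s$, the likelihood of $h^1,\dots,h^\ell$ is proportional to $\exp(s^th^\ell-\frac{\ell}{2N}s^tKs)$. So the conditional law of $s$ is $D_{(1-\ell/N)J,\,b+h^\ell}$. The case $\ell=N$ is part 1.

We have $W_\ell=g_\ell+u$, where $u=K^{1/2}(s-m_{\ell-1}(h^{\ell-1}))/\sqrt N$. Given the past, $u$ has mean zero and $|u|^2\le4Bn/N\le1$. Let $u'$ be a conditionally independent copy. The chi-square divergence of $W_\ell$ from the standard Gaussian is $E[e^{u^tu'}]-1\le(4Bn/N)^2$. This also bounds the relative entropy. The chain rule and Pinsker's inequality give part 2.

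Changing $W_\ell$ by $v$ changes $h^\ell$ by at most $\sqrt{B/N}\,|v|$. Each later step multiplies the change by at most $1+B\chi/N$. This gives part 3. □

**Corollary 5.** *For every smooth bounded $g$ with bounded gradient,*
$$\mathrm{Ent}_\nu(g^2)\le2\Lambda E_\nu|\nabla g|^2\qquad\text{and}\qquad\mathrm{Var}_\nu(g)\le\Lambda E_\nu|\nabla g|^2,$$
*where $\mathrm{Ent}(Y)=E[Y\ln Y]-E[Y]\ln E[Y]$.*

**Proof:** By part 3 and Cauchy–Schwarz, $h^N$ is $\sqrt\Lambda$-Lipschitz in $W$. The Gaussian log-Sobolev and Poincaré inequalities give both bounds when $W\sim\gamma$. Now let $N\to\infty$ and use part 2. □

The corollary also shows how to compute $m_\ell$. For $g$ on the cube, Bessel's inequality gives $|\nabla_h\,g(p(h))|^2\le\mathrm{Var}_{P_p}(g)$. Together with the Efron–Stein inequality this yields
$$\mathrm{Var}_D(g)\le(1+\Lambda)E_\nu\mathrm{Var}_{P_p}(g)\le(1+\Lambda)\sum_iE_D\mathrm{Var}_D(g\mid x_j,\ j\ne i).$$
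The bound on $b$ has not been used in this subsection. So the Glauber dynamics of every $D_{tJ,b'}$ has spectral gap $\Omega(1/n)$, and sampling gives $m_\ell(h)$ to any inverse polynomial accuracy in time polynomial in $n$ and $|h|$.

## 4. Learning read-once formulas

### 4.1. Learning over one product distribution

We first suppose that the low-order derivatives at one point $p$ are given. Learnability over product distributions is due to Schapire (1994). We include a short proof of the form that we use.

**Lemma 6.** *There is an $\eta=(\epsilon/n)^{O(1)}$ with the following property. Given $p\in(0,1)^n$ and estimates within η of $d_T=\partial_Tf(p)$ for all $|T|\le2$, one can construct in polynomial time a function $g$ with $E_{P_p}[(g-f)^2]\le\epsilon$.*

**Proof:** Assume that $f$ is not constant and that its constant subformulas have been replaced by constants. For a node $v$ let $f_v$ be its subformula, and let $e_v$ be the derivative of the output with respect to the value of $v$, evaluated at $p$. Put $Y_v=e_v(f_v(x)-f_v(p))$.

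A negation leaves $Y$ unchanged. At a product node $v$ with children $a,a'$,
$$Y_v=Y_a+Y_{a'}+\kappa_vY_aY_{a'},\qquad\text{where }\kappa_v=\frac1{e_vf_v(p)}\text{ and }|\kappa_v|\ge1 .$$
Say that $S$ *branches* at $v$ if it has elements below both children. Let $\Gamma(S)$ be the product of $\kappa_v$ over the nodes at which $S$ branches. Then $d_S=\Gamma(S)\prod_{i\in S}d_i$ for every nonempty set $S$ of variables of $f$. In particular, $\kappa_{ij}=d_{ij}/(d_id_j)$ is the value of κ at the lowest common ancestor of $i$ and $j$.

Let $\theta=\epsilon/(4n)$, and let $R$ consist of the $i$ whose estimate satisfies $|\tilde d_i|\ge\theta$. Let $f_R$ be the part of the expansion of $f$ on subsets of $R$. By Lemma 1,
$$E_{P_p}[(f-f_R)^2]\le\tfrac14\sum_{i\notin R}E_{P_p}[(\partial_if)^2]\le\tfrac14\sum_{i\notin R}|d_i|\le\epsilon/8 .$$
For $i,j\in R$ we obtain estimates $\tilde\kappa_{ij}$ with error at most $\sigma=O(\eta/\theta^4)$.

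Start with $A=R$ and $y_i=\tilde d_i(x_i-p_i)$. While $|A|>1$, find distinct $i,j\in A$ such that $|\tilde\kappa_{ik}-\tilde\kappa_{jk}|\le2\sigma$ for all other $k\in A$. Two sibling leaves of the tree induced on $A$ always qualify. Replace $y_j$ by $y_i+y_j+\tilde\kappa_{ij}y_iy_j$ and delete $i$. The output $g$ is $\tilde d_\emptyset$ plus the last remaining $y$, if there is one.

Consider one merge. Let $v$ be the lowest common ancestor of $i$ and $j$, and let $S\subseteq A\setminus\{i,j\}$. Call a node $u\ne v$ on the path from $i$ to $j$ *active* if some $k\in S$ lies in the branch that leaves the path at $u$. In that case $\{\kappa_{ik},\kappa_{jk}\}=\{\kappa_u,\kappa_v\}$, so $|\kappa_u-\kappa_v|\le4\sigma$.

Suppose that $t$ nodes are active. On the path, $S\cup\{i,j\}$ branches at these nodes and at $v$. Each of $S\cup\{i\}$ and $S\cup\{j\}$ branches at exactly $t$ of these $t+1$ nodes. Off the path, the three sets branch at the same nodes. Since $|\kappa_v|\ge1$, the relations
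$$\Gamma(S\cup\{i\})\approx\Gamma(S\cup\{j\}),\qquad\Gamma(S\cup\{i,j\})\approx\tilde\kappa_{ij}\,\Gamma(S\cup\{j\})$$
hold up to factors $1+O(n\sigma)$.

Let $G_A(y)=\sum_{\emptyset\ne S\subseteq A}\Gamma(S)y^S$. We have shown that making the substitution in $G_{A\setminus\{i\}}$ reproduces every coefficient of $G_A$ up to such a factor. There are at most $n$ merges. So every nonconstant coefficient of $g$, in the basis $(x-p)^S$, is within a factor $1+O(n^2\sigma)$ of that of $f_R$. By orthogonality, the $L^2$ distance between $g$ and $f_R$ is $O(n^2\sigma)$. This is at most $\sqrt\epsilon/2$ for a suitable η. □

### 4.2. Significant sets

Write $X_S(h)=|\partial_Sf(p(h))|$. By Lemma 1,
$$X_S(h)=E_{P_{p(h)}}|\partial_Sf(x)|\qquad\text{and so}\qquad E_\nu X_S=\mathrm{Infl}_D(S,f).$$
The function $X_S$ is either identically zero or everywhere positive. In the proofs below we may assume the latter. Then $\nabla\ln X_S$ is the change in the mean of $s$ when $P_{p(h)}$ is reweighted by $|\partial_Sf|$.

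The reweighted distribution has relative entropy at most $\ln(1/X_S)$ from $P_{p(h)}$. This bounds the sum of the relative entropies of its marginals. Pinsker's inequality in each coordinate gives the second of the bounds
$$\Big|\frac{\partial\ln X_S}{\partial h_i}\Big|\le2,\qquad|\nabla\ln X_S|^2\le2\ln(1/X_S). \tag{4}$$

**Lemma 7.** $\ \sum_S\rho^{|S|}E_\nu X_S^{7/4}\le2$.

**Proof:** Fix $S$, and let $\tilde\nu$ have density proportional to $X_S^{7/4}\nu$. By (3) and (4) this density has the form $\exp(-\frac12h^tK^{-1}h+V(h))$, where every partial derivative of $V$ is at most 5 in absolute value. Integration by parts gives
$$E_{\tilde\nu}[h_i^2]=K_{ii}+E_{\tilde\nu}[h_i(K\nabla V)_i]\le B+5B\sqrt{E_{\tilde\nu}[h_i^2]} .$$
Hence $E_{\tilde\nu}|h_i+b_i|\le7B$. Since $p_i(1-p_i)/2\ge e^{-2|h_i+b_i|}/8$, Jensen's inequality gives
$$E_{\tilde\nu}\prod_{i\in S}\frac{p_i(1-p_i)}2\ge\rho^{|S|}.$$
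Multiply by $E_\nu X_S^{7/4}$, sum over $S$, and apply Lemma 2. The empty set contributes at most 1. □

A set of small influence may still have a large derivative at a few points $h$, and there are very many such sets. The next lemma shows that together they contribute little. Its proof is a variant of Herbst's argument.

**Lemma 8.** $\ E_\nu X_S^2\le\mathrm{Infl}_D(S,f)^{1/(24\Lambda)}\,E_\nu X_S^{7/4}$.

**Proof:** Let $\phi(q)=-\ln E_\nu X_S^q$ for $1\le q\le2$. This function is nondecreasing. Corollary 5 with $g=X_S^{q/2}$, together with (4), gives
$$\mathrm{Ent}_\nu(X_S^q)\le\Lambda q^2E_\nu[X_S^q\ln(1/X_S)].$$
Dividing by $E_\nu X_S^q$, we get $\phi-q\phi'\le\Lambda q^2\phi'$. Therefore $\phi'(q)\ge\phi(1)/(6\Lambda)$. Integrate from $7/4$ to $2$. □

For a family $\mathcal H$ of sets define
$$\mathrm{tail}(\mathcal H)=\sum_{S\notin\mathcal H}(2r)^{|S|}E_\nu X_S^2 .$$

**Lemma 9.** *There is a procedure **Significant**$(\tau)$ that runs in time $\mathrm{poly}(n,1/\tau)$ and, with probability $1-\tau$, returns a family $\mathcal H$ with $\mathrm{tail}(\mathcal H)\le\tau$. The family contains $\emptyset$ and has $\mathrm{poly}(1/\tau)$ sets, each of size $O(\log(1/\tau))$.*

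**Proof:** Let $\theta=(\tau/2)^{24\Lambda}$ and $k=\lceil\log_2(1/\theta)\rceil$. Since $2r=\rho/2$, Lemmas 7 and 8 show that it suffices to include every $S$ with $|S|\le k$ and influence at least θ.

By (1), each value of a variable has conditional probability at least $c=1/(1+e^{4\alpha})$, given the other variables. By Lemma 1,
$$\mathrm{Infl}_D(S,f)=\Big|E\Big[\frac{y\,s^S}{D(x_S\mid x_{[n]\setminus S})}\Big]\Big|.$$
This is the decorrelating transformation of Mansour and Schain, applied to a set. The quantity inside the expectation is bounded by $c^{-|S|}$ and can be computed in time $2^{|S|}\mathrm{poly}(n)$. So we can estimate the influence of any set of size at most $k$.

For $i\in S$, the derivative $\partial_Sf$ is the difference of two values of $\partial_{S\setminus\{i\}}f$. Hence $\mathrm{Infl}_D(S\setminus\{i\},f)\ge c\,\mathrm{Infl}_D(S,f)$. All subsets of a required set therefore have influence at least $\theta'=c^k\theta$.

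We grow sets from $\emptyset$, one variable at a time and up to size $k$, as in Kalai, Samorodnitsky, and Teng (2009). We estimate each influence within $\theta'/4$ and keep the set if the estimate is at least $\theta'/2$. All required sets are found. By Lemma 7 and Jensen's inequality, at most $2\rho^{-k}(4/\theta')^{7/4}$ nonempty sets are kept. □

### 4.3. Moving derivatives between components

We now express derivatives at one component through the significant derivatives at an independent component. We begin with a discrete, quantitative form of the fact that a holomorphic function of a conformal martingale is a martingale (Getoor & Sharpe, 1972).

For a multilinear polynomial $F(z)=\sum_Sc_Sz^S$ let $\|F\|_t^2=\sum_St^{|S|}|c_S|^2$.

**Lemma 10.** *Let $\xi_1,\dots,\xi_k\in\mathbb C^n$ be an adapted sequence, and let $\Xi$ be its sum. Suppose that, given the past, each $\xi=\xi_j$ satisfies*
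$$E[\xi]=0,\qquad E[\xi\xi^t]=0,\qquad E|u^t\xi|^2\le\sigma|u|^2\ \ (u\in\mathbb C^n),\qquad E[U^3e^{2U}]\le\mu,$$
*where $U=\sqrt{n/r}\,|\xi|$ and the transpose involves no conjugation. If $k\sigma\le r$ and $k\mu\le1/3$, then every multilinear $F$ satisfies*
$$E|F(\Xi)|^2\le2\|F\|_{2r}^2\qquad\text{and}\qquad|E[F(\Xi)]-F(0)|\le2k\mu\|F\|_{2r}.$$

**Proof:** Let $t\ge r$ and $A=\sum_i\xi_i\partial_i$, where $\xi_i$ here denotes a coordinate of one increment ξ. The norm $\|\cdot\|_t$ comes from an inner product. In this norm $\partial_i$ has operator norm at most $r^{-1/2}$, so $A$ has norm at most $U$. For multilinear $G$ we have $G(\cdot+\xi)=e^AG$, and
$$\|e^AG\|_t^2=\sum_{j,j'\ge0}\frac{\langle A^jG,A^{j'}G\rangle_t}{j!\,j'!}.$$

The terms with $j+j'\ge3$ have total expectation at most $2\mu\|G\|_t^2$ in absolute value. Since $E[A]=E[A^2]=0$, the only other terms with nonzero expectation are $\|G\|_t^2$ and
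$$E\|AG\|_t^2\le\sigma\sum_i\|\partial_iG\|_t^2=\sigma\frac d{dt}\|G\|_t^2 .$$
As $\|G\|_t^2$ is convex and nondecreasing in $t$, we obtain
$$E\|G(\cdot+\xi)\|_t^2\le(1+2\mu)\|G\|_{t+\sigma}^2 .$$

Let $F_j$ be $F$ shifted by the sum of the first $j$ increments. Applying the last inequality $j$ times gives $E\|F_j\|_r^2\le2\|F\|_{2r}^2$. Since $|F(\Xi)|=|F_k(0)|\le\|F_k\|_r$, the first claim follows.

The expansion of $e^A$ also shows that the conditional mean of $F_j(0)$ is within $\mu\|F_{j-1}\|_r$ of $F_{j-1}(0)$. Summing over $j$ gives the second claim. □

Let $W^*,W,W',W''$ be independent with law γ. In the algorithm, $W^*$ will come from the point to be labeled and $W$ from an example. Define
$$p^\ell=p(W^*_1,\dots,W^*_\ell,W_{\ell+1},\dots,W_N),$$
$$\varphi_\ell(u)=p(W^*_1,\dots,W^*_{\ell-1},u,W_{\ell+1},\dots,W_N).$$
Thus $p^0=p(W)$ and $p^N=p(W^*)$. With $\omega=e^{2\pi i/3}$, put
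$$\begin{aligned}\xi_\ell&=\varphi_\ell(W^*_\ell)+\omega\varphi_\ell(W'_\ell)+\omega^2\varphi_\ell(W''_\ell),\\ \zeta_\ell&=\varphi_\ell(W_\ell)+\omega\varphi_\ell(W'_\ell)+\omega^2\varphi_\ell(W''_\ell).\end{aligned}$$
Then $\xi_\ell-\zeta_\ell=p^\ell-p^{\ell-1}$. If $\Xi$ and $Z$ are the sums of the $\xi_\ell$ and the $\zeta_\ell$ over an interval $a<\ell\le a'$, we get
$$p^a+\Xi=p^{a'}+Z. \tag{5}$$

Let $\mathcal F_\ell$ be generated by all of $W$ and by the seeds of $W^*,W',W''$ with index at most $\ell$. Let $\mathcal G_\ell$ be generated by all of $W^*$ and by the seeds of $W,W',W''$ with index greater than $\ell$.

Given $\mathcal F_{\ell-1}$, the function $\varphi_\ell$ is fixed. So $\xi_\ell$ combines three independent copies of one random vector, with coefficients $1,\omega,\omega^2$. Since $1+\omega+\omega^2=1+\omega^2+\omega^4=0$, the first two conditions of Lemma 10 hold. By Lemma 4 and the Gaussian Poincaré inequality, the third holds with $\sigma=3\Lambda/N$. Finally,
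$$|\xi_\ell|\le\sqrt{\Lambda/N}\,(|W_\ell^*|+|W'_\ell|+|W''_\ell|),$$
so the fourth holds with $\mu=O(n^3N^{-3/2})$ when $N\ge n^2$.

The same statements hold for $\zeta_\ell$ given $\mathcal G_\ell$. Thus the $\xi_\ell$ satisfy the conditions in increasing order, and the $\zeta_\ell$ satisfy them in decreasing order.

Let $L=\lceil3\Lambda/r\rceil$, a constant. Take $N$ to be a multiple of $L$ and at least a large constant times $n^6$. Then Lemma 10 applies on every interval of length $N/L$. We write $[z]_Q$ for the point of the complex disc of radius $Q$ that is nearest to $z$.

**Lemma 11.** *Let $a'-a=N/L$, let $\mathcal H$ be a nonempty family, and let $Q\ge1$. For a set $T$ put $A=(2r)^{-|T|/2}$ and*
$$\hat V=\sum_{S\in\mathcal H,\ S\supseteq T}\partial_Sf(p^a)\,[\Xi^{S\setminus T}]_Q .$$
*Then*
$$E\big|\partial_Tf(p^{a'})-E[\hat V\mid\mathcal G_{a'}]\big|\le2A\sqrt{\mathrm{tail}(\mathcal H)}+\frac{2|\mathcal H|}Q+O\big((A+Q|\mathcal H|)\,n^3N^{-1/4}\big).$$

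**Proof:** Call a seed sequence *good* if the density of γ there is at most twice that of π. By Lemma 4, a sequence drawn from γ fails to be good with probability $\beta_N=O(n/\sqrt N)$. Let $\mathcal E$ and $\mathcal E'$ be the events that the sequences defining $p^a$ and $p^{a'}$ are good. Each of these sequences has law γ. Note that $\mathcal E\in\mathcal F_a$ and $\mathcal E'\in\mathcal G_{a'}$. By (5) we may define
$$V=\partial_Tf(p^{a'}+Z)=\partial_Tf(p^a+\Xi).$$

First condition on $\mathcal G_{a'}$, and apply Lemma 10 to the $\zeta_\ell$ and $F(z)=\partial_Tf(p^{a'}+z)$. Lemma 7 gives $E[1_{\mathcal E'}\|F\|_{2r}^2]\le4A^2$. Therefore
$$E\big[1_{\mathcal E'}\big|\partial_Tf(p^{a'})-E[V\mid\mathcal G_{a'}]\big|\big]=O(An^3/\sqrt N),\qquad E[1_{\mathcal E'}|V|^2]\le8A^2. \tag{6}$$

Next condition on $\mathcal F_a$, and expand
$$V=\sum_{S\supseteq T}\partial_Sf(p^a)\,\Xi^{S\setminus T}.$$
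The coefficients are now fixed. Apply Lemma 10 to the $\xi_\ell$ and the part of this sum with $S\notin\mathcal H$. The second moment of that part on $\mathcal E$ is at most $4A^2\,\mathrm{tail}(\mathcal H)$.

Applied to a single monomial, the lemma gives $E|\Xi^{S\setminus T}|^2\le2$. Since $|z-[z]_Q|\le|z|^2/Q$ and $|\partial_Sf(p^a)|\le1$, it follows that
$$E[1_{\mathcal E}|V-\hat V|]\le2A\sqrt{\mathrm{tail}(\mathcal H)}+2|\mathcal H|/Q. \tag{7}$$

It remains to account for sequences that are not good. We always have $|\hat V|\le Q|\mathcal H|$. So the complement of $\mathcal E'$ contributes at most $(1+Q|\mathcal H|)\beta_N$. By (6) and Cauchy–Schwarz,
$$E[1_{\mathcal E'\setminus\mathcal E}|V-\hat V|]\le A\sqrt{8\beta_N}+Q|\mathcal H|\beta_N.$$
Adding these contributions to (7) and the first bound of (6) proves the lemma. □

We apply the lemma $L$ times, going from $p^N$ down to $p^0$. (Moving toward a test point one block at a time also occurs, with membership queries, in Gheorghiu (2027).) Let $a_j=N(1-j/L)$, and let $\Xi_j$ be the sum of the $\xi_\ell$ over $a_j<\ell\le a_{j-1}$.

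Fix $T_0$ with $|T_0|\le2$, and set $\mathcal H_0=\{T_0\}$ and $\lambda^0_{T_0}=1$. Given families $\mathcal H_j$ and radii $Q_j$, define weights by
$$\lambda^j_S=\sum_{T\in\mathcal H_{j-1},\ T\subseteq S}\lambda_T^{j-1}\,[\Xi_j^{S\setminus T}]_{Q_j}\qquad(S\in\mathcal H_j). \tag{8}$$
Once the families are known, the weights do not depend on $f$. They satisfy $\sum_S|\lambda_S^j|\le C_j$, where $C_j=\prod_{i=1}^jQ_i|\mathcal H_i|$.

**Lemma 12.** *Given $\eta'>0$, in time $\mathrm{poly}(n/\eta')$ one can choose $\mathcal H_j$, $Q_j$ and $N$, all of polynomial size and with sets of size $O(\log(n/\eta'))$, so that the following holds with probability $1-\eta'$. For every $|T_0|\le2$,*
$$E\Big|\partial_{T_0}f(p(W^*))-E\Big[\sum_{S\in\mathcal H_L}\lambda_S^L\,\partial_Sf(p(W))\ \Big|\ W^*\Big]\Big|\le\eta' .$$
*The bound remains true if $N$ is increased to a larger multiple of $L$.*

**Proof:** Let $k_0=2$, and let $k_j$ be the largest size of a set in $\mathcal H_j$. For $j=1,\dots,L$ choose in turn
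$$e_j=\frac{\eta'}{L\,|\mathcal H_{j-1}|\,C_{j-1}},\qquad\mathcal H_j=\mathbf{Significant}\Big(\frac{e_j^2(2r)^{k_{j-1}}}{36}\Big),\qquad Q_j=\frac{6|\mathcal H_j|}{e_j}.$$
By Lemma 9, the quantities $1/e_j$, $|\mathcal H_j|$, $Q_j$ and $2^{k_j}$ are polynomial in those of the earlier stages. Since $L$ is constant, all are polynomial in $1/\eta'$. Last, choose $N$ so that the third term of Lemma 11 is at most $e_j/3$ at every stage. The bound of that lemma is then at most $e_j$ for each $T\in\mathcal H_{j-1}$.

Put $Y_j=\sum_S\lambda_S^j\,\partial_Sf(p^{a_j})$. The weights $\lambda^{j-1}$ involve only the $\xi_\ell$ with $\ell>a_{j-1}$, so they are $\mathcal G_{a_{j-1}}$-measurable. Therefore
$$E\big|Y_{j-1}-E[Y_j\mid\mathcal G_{a_{j-1}}]\big|\le|\mathcal H_{j-1}|\,C_{j-1}\,e_j=\eta'/L .$$
Every $\mathcal G_\ell$ contains $W^*$. Take conditional expectations given $W^*$ and sum over $j$. □

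### 4.4. The algorithm

**Theorem 13.** *For all constants α and χ, real read-once formulas of arbitrary depth can be efficiently learned over α-bounded MEM distributions of susceptibility at most χ.*

The algorithm appears in figure 1. **Learn** finds the significant sets and stores a sample. The hypothesis is the procedure **Predict**. It draws a component for its input, estimates the low-order derivatives there from the stored sample, and applies Lemma 6. For an example $(x,y)$ with seeds $W$ it uses
$$u_S(x,W)=\prod_{i\in S}\frac{x_i-p_i}{p_i(1-p_i)},\qquad p=p(W).$$

```
Learn(ε)
  Choose H_1,...,H_L, Q_1,...,Q_L and N as in Lemma 12.
  Draw and store polynomially many fresh examples.

Predict(x*)
  Let W* = Seeds(x*).
  FOR each set T0 of at most two variables
      FOR each stored example (x,y)
          Let W = Seeds(x). Draw Gaussian W' and W''.
          Compute the weights λ^L by (8).
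          Record the real part of  y · Σ_S λ^L_S u_S(x,W).
      Let d[T0] be the average of the recorded values.
  Construct g from p(W*) and d as in Lemma 6.
  RETURN g(x*), truncated to [0,1].
```

*Figure 1.* Learning a read-once formula over an MEM distribution of bounded susceptibility.

**Proof of Theorem 13:** Take η from Lemma 6 and put $\eta'=\epsilon\eta/(n+1)^2$. Let $x^*\sim D$. Assume that the choices of Lemma 12 succeed, and assume for now that the functions $m_\ell$ are computed exactly.

In the algorithm, $W^*$ and $W$ have law π rather than γ. The sum in Lemma 12 is bounded by $C_L$. By Lemma 4, changing the two laws adds $O(C_Ln/\sqrt N)$ to the error. We take $N$ large enough that this is at most $\eta'$.

Given $W$, the example has law $P_{p(W)}$. Hence $E[y\,u_S\mid W]=\partial_Sf(p(W))$. So, given $W^*$, the mean of a recorded value is the real part of the conditional expectation in Lemma 12, taken with $W\sim\pi$.

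Since $h$ has the law of $Ks+K^{1/2}g$, a Gaussian moment bound gives
$$E[u_S^2]=E_\nu\prod_{i\in S}4\cosh^2(h_i+b_i)\le(8e^{6B})^{|S|}.$$
The sets have logarithmic size, so a recorded value has polynomial second moment. The values are independent given $W^*$. Polynomially many examples therefore give
$$E\big|d[T_0]-\partial_{T_0}f(p(W^*))\big|\le3\eta'.$$
By Markov's inequality, all the estimates are within η except with probability $3\epsilon$.

The estimates depend on $x^*$ only through $W^*$. Given $W^*$ and the estimates, $x^*$ therefore still has law $P_{p(W^*)}$. By Lemma 6 the expected squared error is $O(\epsilon)$, which suffices by Section 2.1.

Finally, we compute $m_\ell$ by sampling, as in Section 3.2. The Lipschitz estimate in Lemma 4 shows that this gives each $\Xi_j$ within any desired inverse polynomial $\sigma\le1$, except with exponentially small probability. A monomial $\Xi_j^S$ then changes by at most $\sigma\sum_{T\subsetneq S}|\Xi_j^T|$. Under γ this has expectation at most $2^{|S|+1}\sigma$, by Lemma 10.

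The weights are polynomially bounded and Lipschitz in the truncated monomials. So for a sufficiently small σ and large $N$, their error in $L^2$ is below any desired inverse polynomial, under π as well. By Cauchy–Schwarz the effect on the estimates is negligible. All other real arithmetic is carried out to polynomially many bits. □

The parameters of $D$ need not be given. Under (1), the matrix $J$ can be estimated to any inverse polynomial accuracy in polynomial time (Klivans & Meka, 2017). The field then follows from
$$e^{2b_i}=E[x_ie^{-2(Js)_i}]/E[1-x_i].$$
With enough accuracy, the estimated model has nearly the same α and χ, and its samples are statistically indistinguishable from the ones the algorithm uses.

## 5. Hardness from the critical point on

The idea of using the phase of a block as a bit comes from hardness results for sampling, such as Sly (2010). Here the bit must be read by read-once formulas, and at the critical point its signal is weak. We use the amplifier of Valiant (1984).

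**Lemma 14** (Valiant, 1984). *Let $\psi=(\sqrt5-1)/2$. For all $\delta\in(0,1/3)$ and $u\ge1$ there is a monotone read-once formula of size $O(\delta^{-3.5}u^2)$ with the following property. On independent inputs of mean $q$, it outputs 1 if $q\ge\psi+\delta$ and 0 if $q\le\psi-\delta$, except with probability $2^{-u}$.*

**Proof:** Iterate $(x_1\wedge x_2)\vee(x_3\wedge x_4)$, which maps $q$ to $1-(1-q^2)^2$. The only fixed point in $(0,1)$ is ψ, and the derivative there exceeds $1.5$. Near 0 and 1 the convergence is quadratic. Thus $\log_{1.5}(1/\delta)+\log_2u+O(1)$ levels suffice, and $\log_{1.5}4<3.5$. □

A *block* is an MEM distribution on $m$ variables, together with signs $\sigma_i\in\{-1,1\}$. Its *magnetization* is $\bar s=\frac1m\sum_i\sigma_is_i$. Call a sequence of blocks, one for each large even $m$, *ordered* if it can be constructed and sampled in polynomial time and, for some constant $c>0$,
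$$\Pr[\bar s\ge m^{-1/4}]\ge c\qquad\text{and}\qquad\Pr[\bar s\le0]\ge c .$$
A *coin* is an independent variable with mean in $[0.4,0.6]$.

**Theorem 15.** *Fix an ordered sequence of blocks. Suppose that Boolean read-once formulas can be efficiently learned over products of these blocks and coins. Then general Boolean formulas can be learned over the uniform distribution in time polynomial in their size, their number of variables and $1/\epsilon$.*

**Proof:** Let $F(z_1,\dots,z_k)$ be the unknown formula. Let $u$ be a large even integer exceeding $k$, $1/\epsilon$ and the size of $F$. Put $m=u^{160}$ and $\delta=m^{-1/4}/(6u^4)$. Use $u$ independent blocks for each $z_i$.

Choose θ uniformly from $\{3\delta,9\delta,\dots,(6u^4-3)\delta\}$. The $u^4$ possible windows $(\theta-3\delta,\theta+3\delta)$ are disjoint. So the probability that some block has its magnetization in the chosen window is at most $u^{-2}$.

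The *bit* of a block is 1 if $\bar s>\theta$ and 0 otherwise. Its mean lies in $[c,1-c]$. Let $z_i$ be the parity of the bits of its $u$ blocks. Then $z$ is within $2^{-\Omega(u)}$ of uniform. Moreover, $F(z)$ is computed from the bits by a formula $F'$ with $O(u^3)$ leaves.

For $t\in\{\theta-2\delta,\theta,\theta+2\delta\}$ we build a *reader* $R_t$ for a block. Take the formula of Lemma 14, with gap a small constant times δ. Replace each input by $(\ell\wedge c_1)\vee c_2$. Here $\ell$ is the literal $\sigma_is_i=1$ for a random unused variable of the block, and $c_1,c_2$ are new coins.

The coin $c_1$ is fair. The mean of $c_2$ is chosen so that the expression has mean ψ when $\ell$ has mean $(1+t)/2$; it is close to $0.49$. A reader uses $O(m^{7/8}u^{16})$ variables of the block. So a block has room for the $O(u^3)$ disjoint readers that we need.

We claim that $R_t$ outputs 1 when $\bar s\ge t+\delta$ and 0 when $\bar s\le t-\delta$, except with probability $2^{-\Omega(u)}$ over the choice of variables and the coins. In the first case, the randomly ordered literals can be coupled to dominate independent bits of mean $(1+t+\delta/2)/2$. By Hoeffding's inequality the coupling fails with probability $e^{-\Omega(m\delta^2)}$. Monotonicity and Lemma 14 give the claim. The second case is symmetric.

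Let the *guard* $G$ be the conjunction, over all blocks, of $R_{\theta+2\delta}\vee\neg R_{\theta-2\delta}$. It does not depend on $F$. Let $f$ be the conjunction of $G$ with $F'$, where each leaf of $F'$ is replaced by its own reader $R_\theta$. The formula $f$ is read-once.

Except with probability $2^{-\Omega(u)}$, the following hold.

* If no magnetization lies in the window, then $G=1$.
* If $G=1$, then every block has $|\bar s-\theta|\ge\delta$, and every reader $R_\theta$ returns the bit of its block.

In particular, $f(x)=G(x)\wedge F(z)$.

Given a uniform example $(z,F(z))$, sample the blocks conditioned on the parities $z$, by rejection, and sample the coins. Label the resulting $x$ by $G(x)\wedge F(z)$. Polynomially many such examples are within $2^{-\Omega(u)}$ of true examples of $f$. Run the learner on them.

To predict $F(z)$, generate $x$ from $z$ in the same way and apply the hypothesis. The expected error exceeds that of the learner by at most $u^{-2}+2^{-\Omega(u)}$. □

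If factoring Blum integers is hard, Boolean formulas cannot be learned in polynomial time over the uniform distribution, with any form of hypothesis (Kharitonov, 1993). We can now locate the threshold.

**Theorem 16.** *For every $\alpha<1$, read-once formulas can be efficiently learned over α-bounded MEM distributions. For every $\alpha\ge1$ they cannot, if factoring Blum integers is hard.*

**Proof:** The first part follows from Claim 3 and Theorem 13.

For the second part, let half of the signs $\sigma_i$ be positive, and take $\mathbf w=0$ and $\mathbf M_{ij}=-2\beta\sigma_i\sigma_j/m$. This block is β-bounded. Its density is proportional to $e^{\beta m\bar s^2/2}$, so it is the Curie–Weiss model, and it can be sampled by first drawing $\bar s$.

At $\beta=1$, the law of $m^{1/4}\bar s$ converges to the density proportional to $e^{-y^4/12}$ (Ellis & Newman, 1978). So these blocks are ordered. Products of them and coins are 1-bounded, and Theorem 15 applies. □

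**Corollary 17.** *Consider ferromagnetic Ising models with edge weight β, degrees at most $\Delta\ge3$, and $|b_i|\le1$. Read-once formulas can be efficiently learned over them if $(\Delta-1)\tanh\beta<1$. If $(\Delta-1)\tanh\beta>1$ and factoring Blum integers is hard, they cannot.*

**Proof:** The first part again follows from Claim 3 and Theorem 13.

For the second, use zero-field models on random Δ-regular graphs as blocks. With high probability these graphs are locally tree-like expanders. On such graphs $|\bar s|$ converges in probability to a positive constant (Montanari, Mossel, & Sly, 2012), and the law of $\bar s$ is symmetric. The models can be sampled in polynomial time to any inverse polynomial accuracy (Randall & Wilson, 1999), which is enough for the reduction. □

Finally, the theorem of Mansour and Schain holds for all α at depth two. Extending it by one level would solve the problem of learning DNF over the uniform distribution.

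**Theorem 18.** *Let $\alpha>1$. If read-once formulas of depth three, with unbounded fan-in, can be efficiently learned over α-bounded MEM distributions, then DNF can be efficiently learned over the uniform distribution.*

**Proof:** By negation it suffices to learn a CNF with at most $u$ variables and $u$ clauses, where $u\ge1/\epsilon$. Use one Curie–Weiss block with $\beta=\alpha$ for each variable, and let the variable be the sign of $\bar s$. There is a constant $c>0$ such that $|\bar s|\ge2c$ except with probability $e^{-\Omega(m)}$ (Ellis, 1985). By symmetry the sign is uniform.

Put $q_\pm=(1\pm c)/2$, and choose $k=O(\log u)$ with $(q_-/q_+)^k\le1/(4u^2)$. Replace each literal of a clause by a read-once DNF with $\lceil uq_+^{-k}\rceil$ terms. Each term asserts that $k$ unused spins of the block point in the direction of that literal.

Use the coupling from the proof of Theorem 15, with independent bits of mean $q_+$ for the spins that agree with the sign of their block. A true clause then evaluates to 0 with probability at most $e^{-u}$. A false clause evaluates to 1 with probability at most $1/2$.

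Take the conjunction of $u$ disjoint copies of every clause. For a sufficiently large $m=\mathrm{poly}(u)$, this is a read-once formula of depth three that agrees with the CNF except with probability $2^{-\Omega(u)}$. Examples and predictions are simulated as before. □
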